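\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Skew}{Skew}

\begin{document}
\title{\bf Nonexistence of proportional equilibrium strategies for long-horizon mean-variance-skewness portfolio selection in stochastic markets with positive interest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper asks whether an investor with wealth-dependent risk aversion and skewness preference has a time-consistent strategy in a stochastic market. We allow every adapted proportion of wealth that meets a moment condition. The investor is either ambiguity-neutral, or ambiguity-averse with the penalty of Kang, Huang, Hu and Yang and a fixed bound on drift distortions. In any Brownian market whose interest rate and Sharpe ratio lie between positive constants, we prove that an equilibrium exists for short horizons and that none exists for long horizons, however weak the skewness preference is. The market may be incomplete and non-Markovian. Long-horizon nonexistence extends to the Heston and Kim--Omberg models with a positive interest rate and sufficiently fast mean reversion. With a Vasicek or Cox--Ingersoll--Ross rate and a Sharpe ratio between positive constants, there is no such equilibrium for any horizon.
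\end{abstract}

\section{Introduction}
A plan that is optimal today for a criterion built from variance or skewness need not be optimal tomorrow. Following Strotz \cite{S}, one therefore looks for an equilibrium among the investor's successive selves. Basak and Chabakauri \cite{BC} find one for the mean-variance criterion with constant risk aversion. Bj\"ork et al. \cite{BMZ} take the risk aversion to be $\gamma/w$ at wealth $w$ and obtain, for every horizon, an equilibrium that is proportional to wealth. Liang et al. \cite{LWX} extend this to deterministic markets with discontinuous coefficients and portfolio constraints.

Skewness is the natural next term. With constant weights, Wang et al. \cite{WLB} find equilibria of linear models that do not depend on the preference for odd moments. Mu et al. \cite{MTY} give skewness the weight $\phi/w^2$, and it then affects the portfolio. Kang et al. \cite{KHHY} add ambiguity aversion, building on Maenhout \cite{M} and Pun \cite{P}. They formulate the problem with a stochastic state variable and, for deterministic coefficients, reduce it to an integral equation. They state that this equation is solvable for any horizon, check a necessary sign condition numerically, and leave stochastic volatility and stochastic interest rates open.

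General theory does not decide whether these equilibria exist. The global theorem of L\"u et al. \cite{LMW} needs a compact control set and treats costs that depend on the initial time. The verification theorems of Liang et al. \cite{LXY} allow random coefficients but need a concavity that the third moment lacks. In the negative direction, one can study the explosion of the differential equations produced by an ansatz, as Guan et al. \cite{GGX} do for affine strategies under smooth ambiguity. Such an explosion says nothing about strategies outside the ansatz, and a general stochastic market admits no reduction of this kind.

We make three contributions. All concern adapted proportions of wealth and drift distortions bounded by a given constant $K\ge0$.

First, for all $\gamma,\phi>0$ there is no equilibrium once the horizon is long enough (Theorem \ref{main}). This holds in every Brownian market whose interest rate lies between positive constants and whose Sharpe ratio is nondegenerate and satisfies two moment conditions. It covers the Heston and Kim--Omberg models under a mean-reversion condition. It also shows that the solvability statement of \cite{KHHY} fails for long horizons.

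Second, with a Vasicek or Cox--Ingersoll--Ross rate and a Sharpe ratio between positive constants, there is no equilibrium for any horizon (Theorem \ref{rates}).

Third, in every market with bounded coefficients an equilibrium does exist for short horizons (Theorem \ref{short}).

The reason for nonexistence is the following. The second-order condition bounds the variance of the gross return by a multiple of its mean. The selves close to maturity take a definite amount of risk (Lemma \ref{floor}). Together these facts bound the expected gross return, uniformly in the horizon. The earlier selves would then have to lose all the interest they earn, and we show that the equilibrium conditions do not allow this (Lemma \ref{growth}). Neither step assumes that the strategy is bounded or Markovian, or that the Hamiltonian is uniformly concave.

Section 2 describes the model. Section 3 defines equilibria and derives necessary conditions. Section 4 gives the main theorem, Section 5 treats special markets, and Section 6 concludes. The proofs are in the appendices.

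\section{Problem formulation}
Let $B$ be a $d$-dimensional Brownian motion on $[0,\infty)$ under $\PP$, with augmented filtration $(\mathcal F_t)$. We write $\E_t$ for conditional expectation given $\mathcal F_t$ and $\mathcal E$ for the stochastic exponential. All processes are progressively measurable.

\subsection{Model assumptions}
The market has a bank account with rate $r_t$ and $d_0\le d$ stocks. The stocks are driven by the first $d_0$ coordinates of $B$ through an almost everywhere invertible volatility matrix. Put $\mathcal V=\R^{d_0}\times\{0\}\subset\R^d$, and let $z^\parallel$ be the projection of $z$ on $\mathcal V$. The market price of risk is $\theta_t\in\mathcal V$, and $|r|+|\theta|^2$ is locally integrable in time. Both coefficients may depend on the whole history of $B$.

We identify the proportions of wealth held in the stocks with the volatility $\pi_t\in\mathcal V$ that they produce. The wealth then satisfies
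\[
\dd W_t=W_t[(r_t+\pi_t\cdot\theta_t)\dd t+\pi_t\cdot\dd B_t],\qquad W_0>0.
\]
Let $D=\mathcal E(-\int\theta\cdot\dd B)$ and $\zeta_t=e^{-\int_0^tr\dd u}D_t$. Throughout, $\E\sup_{t\le T}\zeta_t^2<\infty$ for every $T$. The main theorem uses the following assumptions, in which $L\ge1$ is a constant.
\begin{itemize}
\item[(A1)] $1/L\le r\le L$. Moreover, either $|\theta|\ge1/L$, or $r$ is deterministic and $\E_t\int_t^{t+h}|\theta|^2\dd u\ge h^2/L$ for all $t\ge0$ and $0<h\le1$.
\item[(A2)] $\E\sup_{t\le T}D_t^2+\E\exp\big(\frac1L\int_0^T|\theta|^2\dd u\big)\le Le^{LT}$ for all $T$.
\item[(A3)] For each $m>0$ there are $h_m,L_m>0$ such that, for $t\ge0$ and $0\le h\le h_m$,
\[
\log\E_t\exp\Big(m\int_t^{t+h}|\theta|^2\dd u\Big)\le L_m\Big(1+\E_t\int_t^{t+h}|\theta|^2\dd u\Big).
\]
\end{itemize}
If $\theta$ is bounded, then (A3) holds, and (A2) holds for large $L$.

\subsection{Mean-variance-skewness preference under ambiguity}
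Fix a horizon $T$ and constants $\gamma,\phi,\xi>0$ and $K\ge0$. Nature chooses a process $q$ with $|q|\le K$, a restriction of the type used in \cite{CE}. Let $\Q$ be the measure on $\mathcal F_T$ with density process $\Lambda=\mathcal E(\int q\cdot\dd B)$, and let $B^\Q=B-\int q\dd t$. The objective of \cite{KHHY} is
\begin{equation}\label{obj}
J_t=\E^\Q_t[W_T]-\frac{\gamma}{2W_t}\Var^\Q_t[W_T]+\frac{\phi}{3W_t^2}\Skew^\Q_t[W_T]+H_t,
\end{equation}
where $\Skew$ is the third central moment and
\[
H_t=\E_t^\Q\int_t^TW_u\chi_u\dd u,\qquad \chi=\frac{\lambda|q|^2}{2\xi}.
\]
The weight $\lambda\ge0$ is $1/(W\Phi)$, where $\Phi$ is the ambiguity preference function of \cite{KHHY}. The case $K=0$ is the ambiguity-neutral problem of \cite{MTY}, and there we set $\lambda=0$.

For $j=1,2,3$ let $M_j(t)=\E_t^\Q[W_T^j]$ and $g_j=M_j/W^j$. Thus $g:=g_1$ is the expected gross return up to maturity. Define $\eta_j$ and $\beta$ by martingale representation:
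\[
\dd M_j=M_j\eta_j\cdot\dd B^\Q,\qquad \dd H=-W\chi\dd t+\beta\cdot\dd B^\Q.
\]
Finally, put
\begin{gather*}
b_1=g(1+\gamma g+2\phi g^2-\phi g_2),\qquad b_2=-(\gamma+2\phi g)g_2,\qquad b_3=\phi g_3,\\
\delta_1=H/W+b_1+b_2+b_3,\qquad \delta_3=-b_2-2b_3=\gamma g_2+2\phi(gg_2-g_3).
\end{gather*}
These are the quantities $\delta_1$ and $\delta_3$ of \cite{KHHY}. The choice of $\Phi$ made there is $\lambda=\delta_1^2/\delta_3$, and its positivity requires $\delta_3>0$.

\section{Robust equilibrium investment strategy}
\begin{defn}\label{adm}
A triple $(\pi,q,\lambda)$ is admissible if $\int_0^T|\pi|^2\dd t<\infty$ a.s., $|q|\le K$, $\lambda\ge0$, and for some $a>1$
\[
\E\Big[\sup_{t\le T}W_t^{3a}+\int_0^T(W_t\lambda_t)^a\dd t\Big]<\infty.
\]
\end{defn}
Since $q$ is bounded, it makes no difference whether this condition is imposed under $\PP$ or $\Q$. It is weaker than the integrability in \cite[Definition 4.1 and Lemma 4.1]{KHHY}. It makes the local martingale $\zeta W$ a martingale, a fact we call the \emph{budget identity}.

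A \emph{deviation} is a pair of processes $(k,\ell)$ such that $k\in\mathcal V$, $|k|(1+|\pi|+|\theta|)$ is bounded and $|q+\ell|\le K$. Let $J_t^\varepsilon$ be the value of \eqref{obj} when $(\pi,q)$ is replaced by $(\pi+k,q+\ell)$ on $[t,t+\varepsilon)$ and $\lambda$ is unchanged. Set
\[
\partial J_t(k,\ell)=\lim_{\varepsilon\downarrow0}\frac{J_t^\varepsilon-J_t}{\varepsilon W_t}\quad\text{in probability}.
\]
Lemma \ref{foc} shows that the limit exists for almost every $t$.

\begin{defn}\label{eq}
An admissible triple is a (proportional) equilibrium if the following hold, each relation being understood $\dd t\otimes\dd\PP$-a.e.:
\begin{itemize}
\item[(i)] $\partial J(0,\ell)\ge0$ for every deviation $(0,\ell)$;
\item[(ii)] for every deviation $(k,0)$ there is a deviation $(k,\ell)$ with $\partial J(k,\ell)\le0$;
\item[(iii)] if $K>0$, then $\delta_3>0$ and $\lambda=\delta_1^2/\delta_3$.
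\end{itemize}
\end{defn}

\begin{remark}
Perturbing the proportion of wealth follows \cite{LWX,LXY}. For a feedback rule that is linear in wealth, with a coefficient depending on time and state variables, it is the perturbation used in \cite{KHHY}. As there, nature may reply to the investor's deviation. We test only bounded deviations, and only at almost every time, so our nonexistence results also hold when more deviations are tested.
\end{remark}

\begin{lemma}\label{foc}
For an admissible triple, put
\[
F=\delta_1(\theta+q-\pi)+\sum_{j=1}^3b_j\eta_j+\frac\beta W,\qquad Y=\sum_{j=1}^3\frac{b_j}{j}\eta_j+\frac\beta W.
\]
Then, for every deviation and almost every $t$,
\begin{equation}\label{var}
\partial J(k,\ell)=k\cdot F-\frac{\delta_3}2|k|^2+\delta_1k\cdot\ell+\ell\cdot\Big(Y+\frac{\lambda q}\xi\Big)+\frac\lambda{2\xi}|\ell|^2 .
\end{equation}
Every equilibrium satisfies
\begin{equation}\label{nec}
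\delta_3\ge0,\qquad F^\parallel=0,\qquad \lambda|q|\le\xi|Y|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Let $c=\gamma/(2\phi)$, and introduce the moment ratios and the relative variance
\[
x_1=g,\qquad x_2=g_2/g_1,\qquad x_3=g_3/g_2,\qquad v=M_2/M_1^2-1.
\]
We have $\delta_3=2\phi g_2(c+x_1-x_3)$. By the Cauchy--Schwarz inequality and path continuity, every equilibrium therefore satisfies
\begin{equation}\label{cone}
x_1\le x_2\le x_3\le x_1+c,\qquad gv\le c,\qquad\delta_3\le\gamma g_2\qquad\text{on }[0,T].
\end{equation}

Before using these inequalities, we record that equilibria do exist for short horizons.
\begin{thm}\label{short}
Suppose that $|r|+|\theta|\le L$. There is $T_0>0$, depending only on $\gamma,\phi,\xi$ and $L$, such that an equilibrium exists whenever $T\le T_0$.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\section{Nonexistence of equilibrium strategies over long horizons}
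The first lemma says that an equilibrium cannot have a nearly riskless terminal wealth if the market offers a risk premium shortly before maturity. It does not use (A1)--(A3).

\begin{lemma}\label{floor}
There are absolute constants $m\ge1$ and $\iota>0$ with the following property. Consider an equilibrium, a constant $N\ge1$ and a stopping time $s\le T$ with $T-s\le1$. On the event
\begin{equation}\label{expm}
\E_s\exp\Big(m\int_s^T(|r|+|\theta|^2)\dd u\Big)\le N,
\end{equation}
we have $g_s\le C$ and
\begin{equation}\label{fl}
\E_s\int_s^T|\theta|^2\dd u\le Cv_s^\iota+C\Big(\Var_s\int_s^Tr\dd u\Big)^{3/4},
\end{equation}
where $C$ depends only on $\gamma,\phi,\xi,K$ and $N$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

Since $gv\le c$, a lower bound on $v$ is an upper bound on $g$. The second lemma says that no such upper bound can hold over a long horizon.

\begin{lemma}\label{growth}
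Suppose that $1/L\le r\le L$ and that (A2) holds. For every $G\ge1$ there is $T_G<\infty$, depending only on $G,\gamma,\phi,\xi,K$ and $L$, such that no equilibrium with $T\ge T_G$ satisfies $\sup_{t\le T}g_t\le G$ a.s.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

The proof works under the measure weighted by terminal wealth. Under this measure, the first-order condition makes wealth grow on average at least at the riskless rate, except where the marginal value of wealth $\delta_1$ is close to zero. The main step shows that this exceptional region carries only a small part of the investor's trading.

\begin{thm}\label{main}
Let $\gamma,\phi,\xi>0$ and $0\le K<\infty$, and assume (A1)--(A3). There is $T_1<\infty$, depending only on these parameters and on the constants in (A1)--(A3), such that problem \eqref{obj} has no proportional equilibrium when $T\ge T_1$.
\end{thm}
\begin{proof}
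See Appendix E.
\end{proof}

\begin{remark}\label{sharp}
Skewness preference, a risk premium and positive interest are all needed, even for constant coefficients and $K=0$. If $\phi=0$, an equilibrium exists for every $T$ by \cite{BMZ}. If $\theta=0$, then $\pi=0$ is an equilibrium by \eqref{var}.

Now let $r=0$ and $\phi<\gamma^3/(12\gamma+8)$. For deterministic $\pi$ we have $F=\delta_1\theta-\delta_3\pi$, so we take $\pi=f\theta$ with $f=\delta_1/\delta_3$. In time to maturity, $\dot g=|\theta|^2fg$ and $\dot v=|\theta|^2f^2(1+v)$, starting from $(1,0)$. With $y=gv$,
\[
\delta_1=g[1-\gamma y+\phi y^2(3+v)],\qquad\delta_3=g_2[\gamma-2\phi y(2+v)].
\]
The zeros of $f$ are rest points, so $f>0$, $g\ge1$ and $v\le y$. The bound on $\phi$ keeps $\delta_3/g_2$ away from zero for $y\le2/\gamma$ and makes $\delta_1$ negative at $y=2/\gamma$. Hence $y<2/\gamma$, $f$ is bounded, and this equilibrium exists for every $T$.
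\end{remark}

\section{Nonexistence under some special cases}
Theorem \ref{main} applies at once when $r$ and $|\theta|$ lie between positive constants, and $T_1$ is then uniform over all markets with the same bounds. The simplest case corrects \cite[Theorem 4.1]{KHHY}.

\begin{cor}\label{const}
Let $r>0$ and $\theta\ne0$ be constant, and let $\gamma,\phi,\xi>0$. For all large $T$, the integral equation in \cite[Theorem 4.1]{KHHY} has no continuous solution $f$ on $[0,T]$ with nonvanishing denominator.
\end{cor}
\begin{proof}
The denominator is $\delta_3$, which equals $\gamma$ at $T$ and would thus be positive throughout. Put $\pi=f\theta/(1+\xi)$, $q=-\xi\theta/(1+\xi)$ and $\lambda=f^2\delta_3$. The functions $h_1,h_2,h_3$ of \cite{KHHY} are then $g+H/W,g_2,g_3$, and the equation reads $f=\delta_1/\delta_3$. Therefore $F=\delta_1(\theta+q)-\delta_3\pi=0$ and $Y=\delta_1\pi=-\lambda q/\xi$. By \eqref{var} this is an equilibrium with $K=|\theta|$, which contradicts Theorem \ref{main}.
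\end{proof}
The argument in \cite[Appendix D]{KHHY} infers that $f$ is finite from the finiteness of $\int f^2$. This does not exclude a square-integrable singularity.

For unbounded coefficients, let $\kappa,\varsigma>0$, $|\varrho|\le1$ and $\tilde B=\varrho B^1+\sqrt{1-\varrho^2}B^2$, and let $X$ solve one of
\begin{align}
\dd X&=\kappa(\bar X-X)\dd t+\varsigma\dd\tilde B,\label{ou}\\
\dd X&=\kappa(\bar X-X)\dd t+\varsigma\sqrt X\dd\tilde B,\qquad \bar X>0,\ X_0\ge0.\label{cir}
\end{align}

\begin{cor}\label{heston}
Let $r>0$ be constant and $\vartheta\neq0$. Consider the Kim--Omberg model \cite{KO}, in which $\theta=(\vartheta X,0,\dots,0)$ with $X$ as in \eqref{ou}, or the Heston model \cite{H}, in which $\theta=(\vartheta\sqrt X,0,\dots,0)$ with $X$ as in \eqref{cir}. If
\begin{equation}\label{mr}
\kappa+2\varrho\varsigma\vartheta>\sqrt2\,\varsigma|\vartheta|,
\end{equation}
then for all $\gamma,\phi,\xi>0$ and $0\le K<\infty$ there is no proportional equilibrium when $T$ is large.
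\end{cor}
\begin{proof}
See Appendix F.
\end{proof}
Condition \eqref{mr} keeps the state price density square integrable for all horizons, so the failure is not caused by an explosion of its variance.

When the interest rate is unbounded, a short period of high rates has the same effect as a long horizon.

\begin{thm}\label{rates}
Let $r=X$ be the Vasicek rate \eqref{ou} or the Cox--Ingersoll--Ross rate \eqref{cir}, and suppose that $1/L\le|\theta|\le L$. For all $\gamma,\phi,\xi>0$, $0\le K<\infty$ and $T>0$, problem \eqref{obj} has no proportional equilibrium.
\end{thm}
\begin{proof}
See Appendix G.
\end{proof}

\section{Conclusions}
We have studied the existence of mean-variance-skewness equilibria among adapted proportions of wealth, with a fixed bound on drift distortions. The findings are as follows: (i) with bounded coefficients, an equilibrium exists for short horizons; (ii) under (A1)--(A3), any positive skewness preference rules out an equilibrium for long horizons; (iii) with a Vasicek or Cox--Ingersoll--Ross rate and a Sharpe ratio between positive constants, it rules out an equilibrium for every horizon. Hedging demands, dependence on the market's history and conditioning on extraneous Brownian noise are all allowed in these statements.

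The results do not cover feedback rules that are nonlinear in wealth, unbounded distortions, other normalizations of the penalty, portfolio constraints or jumps. A long-horizon equilibrium theory of skewness preference in these markets has to change the model in some such way.

\section*{Appendices}
\appendix
\section{Proof of Lemma \ref{foc}}
We use Lebesgue differentiation, as Hu et al. \cite{HJZ} do for necessary conditions in the linear-quadratic case. Let primes refer to the perturbed pair, and put $N_j=(\Lambda'/\Lambda)(W'/W)^j$. Then $N_j(t)=1$, $N_j$ is constant after $t+\varepsilon$, and on $[t,t+\varepsilon]$
\[
\frac{\dd N_j}{N_j}=n_j\dd u+(jk+\ell)\cdot\dd B^\Q,\qquad n_j=jk\cdot(\theta+q-\pi+\ell)+\frac{j(j-1)}2|k|^2.
\]
The coefficients are bounded, so $\sup|N_j-1|\to0$ in every $L^p$, $p<\infty$, as $\varepsilon\to0$.

By admissibility and the Burkholder--Davis--Gundy inequality, there is $a\in(1,2)$ such that $M_j$ and $\int\beta\cdot\dd B^\Q$ are $L^a(\Q)$-martingales and $M_j\eta_j$, $\beta$, $W\lambda$ belong to $L^a(\dd u\otimes\dd\Q)$. The product rule gives
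\begin{align*}
M_j'(t)-M_j(t)&=\E_t^\Q\int_t^{t+\varepsilon}N_jM_j\,[n_j+(jk+\ell)\cdot\eta_j]\dd u,\\
H_t'-H_t&=\E_t^\Q\int_t^{t+\varepsilon}N_1\Big[Hn_1+(k+\ell)\cdot\beta+\frac{W\lambda}{2\xi}(2q\cdot\ell+|\ell|^2)\Big]\dd u.
\end{align*}
Without the factors $N_j$, the integrands are integrable $L^a(\Q)$-valued functions of $u$. At their Lebesgue points, the two differences divided by $\varepsilon$ converge in $L^1(\Q)$ to the integrands at $t$. Now $J_t/W_t=U(g_1,g_2,g_3)+H_t/W_t$ for a polynomial $U$ with $jg_j\partial_jU=b_j$. The chain rule yields \eqref{var}.

Consider an equilibrium. Applying (i) to $\ell/n$ and letting $n\to\infty$ gives $\ell\cdot(Y+\lambda q/\xi)\ge0$ for every feasible $\ell$. The choice $\ell=-q$ gives $\lambda|q|\le\xi|Y|$. If $K>0$, then (iii) implies
\[
\delta_1k\cdot\ell+\frac\lambda{2\xi}|\ell|^2\ge-\frac{\xi\delta_3}2|k|^2,
\]
so (ii) gives $k\cdot F\le\frac12(1+\xi)\delta_3|k|^2$. If $K=0$, then $\ell=0$ and (ii) gives $k\cdot F\le\frac12\delta_3|k|^2$. In either case take $k=\pm\mathbf e/(n(1+|\pi|+|\theta|))$, where $\mathbf e$ runs through a basis of $\mathcal V$. Adding the two signs gives $\delta_3\ge0$, and letting $n\to\infty$ gives $F^\parallel=0$. \qed

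\section{Proof of Theorem \ref{short}}
We use the contraction method of Tevzadze \cite{T}. The unknowns are $y=(g_1,g_2,g_3,p)$, with $p$ standing for $H/W$, and its volatility $Z=(Z_1,\dots,Z_4)$. The terminal value is $y_T=(1,1,1,0)$. For $y$ near $y_T$, the function
\[
\mathcal H(\pi,q)=\pi\cdot\Big(\delta_1(\theta+q)+\sum_j\frac{b_jZ_j}{g_j}+Z_4\Big)-\frac{\delta_3}2|\pi|^2+q\cdot\Big(\sum_j\frac{b_jZ_j}{jg_j}+Z_4\Big)+\frac{\delta_1^2|q|^2}{2\xi\delta_3}
\]
is uniformly concave in $\pi$ and uniformly convex in $q$, since $(\delta_1,\delta_3)$ is near $(1,\gamma)$. Let $(\pi,q)$ be its saddle point on $\mathcal V\times\{|q|\le K\}$. It solves a strongly monotone variational inequality. Hence $|\pi|+|q|\le C(1+|Z|)$, and the saddle points at $(y,Z)$ and $(y',Z')$ differ by at most $C|Z-Z'|+C(1+|Z|+|Z'|)|y-y'|$.

With $\chi=\delta_1^2|q|^2/(2\xi\delta_3)$, consider the backward system
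\begin{align*}
-\dd g_j&=\big[g_j\big(jr+j\pi\cdot(\theta+q)+\tfrac{j(j-1)}2|\pi|^2\big)+(j\pi+q)\cdot Z_j\big]\dd t-Z_j\cdot\dd B,\\
-\dd p&=\big[p(r+\pi\cdot(\theta+q))+(\pi+q)\cdot Z_4+\chi\big]\dd t-Z_4\cdot\dd B.
\end{align*}
Its generator $\mathfrak f$ satisfies $|\mathfrak f|\le C(1+|Z|^2)$ and
\[
|\mathfrak f(y,Z)-\mathfrak f(y',Z')|\le C(1+|Z|+|Z'|)|Z-Z'|+C(1+|Z|^2+|Z'|^2)|y-y'|.
\]
For a frozen generator, $\|y-y_T\|_\infty+\|Z\|_{\rm BMO}\le C\sup_\tau\|\E_\tau\int_\tau^T|\mathfrak f|\dd t\|_\infty$. Thus, if $T\le\epsilon^2$, the Picard map sends the ball of radius $\epsilon$ in this norm into the ball of radius $C\epsilon^2$ and has Lipschitz constant $C\epsilon$. For small $\epsilon$ it has a fixed point.

We have $\|\pi\|_{\rm BMO}\le C\epsilon$. The John--Nirenberg inequality \cite{Ka} states that $\E\exp(b\int_0^T|\pi|^2\dd t)<\infty$ if $b\|\pi\|_{\rm BMO}^2<1$. For small $\epsilon$ this gives $\E\sup W^4<\infty$. The weight $\lambda$ in Definition \ref{eq} is bounded, so the triple is admissible. The $\Q$-local martingales $W^jg_j$ and $Wp+\int W\chi\dd t$ are then martingales. Hence $W^jg_j=M_j$ and $Wp=H$, and so $g_j\eta_j=Z_j+jg_j\pi$ and $\beta/W=Z_4+p\pi$. Formula \eqref{var} becomes $\partial J(k,\ell)=\mathcal H(\pi+k,q+\ell)-\mathcal H(\pi,q)$. The saddle property gives (i), and (ii) with $\ell=0$. \qed

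\section{Proof of Lemma \ref{floor}}
Work conditionally on $\mathcal F_s$, on the event \eqref{expm}. Divide $W,\zeta,D,\Lambda$ by their values at $s$. Suprema and integrals are over $[s,T]$.

Call a random variable \emph{moderate} if, for each finite $p$, its $L^p$ norm is at most $C$ once $m$ exceeds a number depending only on $p$. Only finitely many exponents are needed below, and they determine $m$. By \eqref{expm} and the usual moment bounds for stochastic exponentials, the suprema of $\zeta^{\pm1}$, $D^{\pm1}$ and $\Lambda^{\pm1}$ are moderate under both $\PP$ and $\Q$.

\emph{Step 1. We show that $\sup(g+1/g)$ is moderate.} Put $\tilde\zeta=\zeta/\Lambda$, $\mu_t=\E^\Q_t[\tilde\zeta_T/\tilde\zeta_t]$ and $\nu_t=\E^\Q_t[(\tilde\zeta_T/\tilde\zeta_t)^2]$. By the inequalities of Jensen and Doob, $\sup\nu$ and $\sup(1/\mu)$ are moderate. The budget identity reads $\E^\Q_t[(\tilde\zeta_T/\tilde\zeta_t)(W_T/W_t)]=1$, and $\Var_t^\Q(W_T/W_t)\le cg_t$ by \eqref{cone}. As in the Hansen--Jagannathan bound \cite{HJ}, the Cauchy--Schwarz inequality gives
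\begin{equation}\label{hj}
\mu g\le1+\sqrt{c\nu g},\qquad 1\le\nu g(g+c).
\end{equation}
Hence $g\le2/\mu+c\nu/\mu^2$ and $1/g\le\nu(g+c)$, which proves the claim. In particular, $1/C\le g_s\le C$ and $M_3(s)\le C$.

Inequality \eqref{fl} is trivial if $v_s>1$, so assume $v_s\le1$. Call a random variable $V$ \emph{small} if $\E^\Q\min(|V|,1)\le Cv_s^\iota$ for some absolute $\iota>0$, and call an event small if its indicator is. This notion is the same under $\PP$. Sums and positive powers of small variables are small. So is the product of a small variable $V$ and a moderate variable $U$, because
\[
\E^\Q\min(|UV|,1)\le C/n+n\,\E^\Q\min(|V|,1)\qquad(n\ge1).
\]
If $\int|\psi|^2\dd u$ is small, then so is the supremum of the stochastic integral of $\psi$, as one sees by stopping when $\int|\psi|^2\dd u$ reaches $1$.

\emph{Step 2. We estimate the third moment.} Let $\tau$ be the first time that $|M_1-g_s|\ge g_s/2$, capped at $T$. Let $\Omega_0$ be the event that this level is reached. Doob's inequality gives $\Q(\Omega_0)\le4v_s$. By \eqref{cone}, $M_3\le(1+c/g)^2M_1^3$, so $M_3(\tau)$ is moderate. Off $\Omega_0$ we have $|M_3(\tau)-g_s^3|\le C|W_T-g_s|$. Therefore
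\[
M_3(s)=\E^\Q M_3(\tau)\le g_s^3+C\sqrt{v_s}.
\]

\emph{Step 3. We estimate $|\eta|^2:=\sum_j|\eta_j|^2$.} Under the measure with density $W_T/M_1(s)$ relative to $\Q$, the processes $1/M_1$ and $M_j/M_1$ are martingales. The nonnegative process $\log(M_j/M_1^j)$ therefore has drift $-\frac12\big((j-1)|\eta_1|^2+|\eta_j-\eta_1|^2\big)$ under that measure. For $j=2,3$ its initial value is at most $C\sqrt{v_s}$. Localization gives
\begin{equation}\label{en}
\E^\Q\int M_1|\eta|^2\dd u\le C\sqrt{v_s}.
\end{equation}
Since $M_1\ge g_s/2$ off $\Omega_0$, the variable $\int|\eta|^2\dd u$ is small. Consequently $\sup|\log(M_j/g_s^j)|$ and $\sup|g_j/g^j-1|$ are small.

\emph{Step 4. We estimate the penalty.} By \eqref{cone}, $|b_j|\le Cg(1+g)^2$. By \eqref{nec}, $\chi\le K|Y|/2$. Hence
\[
W\chi\le K|\beta|+\psi,\qquad\psi:=C(1+g)^2M_1|\eta|.
\]
Let $\Q'$ have Girsanov kernel $K\beta/|\beta|$ relative to $\Q$, with $0/0=0$. Then $H+\int\psi\dd u$ is a $\Q'$-local submartingale. Moreover $H_T=0$, and $\sup H$ is $\Q'$-integrable by admissibility. H\"older's inequality, with norms under $\Q$, and \eqref{en} give
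\[
H_s\le\E^{\Q'}\int\psi\dd u\le C\Big\|\int\psi\dd u\Big\|_{4/3}\le C\big\|\sup(1+g)^2\big\|_{12}\,\big\|\sup M_1^{1/2}\big\|_6\,v_s^{1/4}\le Cv_s^{1/4}.
\]
As $H$ is a nonnegative $\Q$-supermartingale, $\sup H$ is small. It\^o's formula for $1-e^{-H}$ gives $\E^\Q\int e^{-H}|\beta|^2\dd u\le2H_s$, so $\int|\beta|^2\dd u$ is small. Off $\Omega_0$ we have $1/W=g/M_1\le Cg$. Thus $\sup(H/W)$ and $\int|\beta/W|^2\dd u$ are small.

\emph{Step 5. We use the first-order conditions.} By Steps 3 and 4, the supremum of the absolute value of
\[
\delta_1-g=\frac HW-\gamma g^2\Big(\frac{g_2}{g^2}-1\Big)+\phi g^3\Big(\frac{g_3}{g^3}-\frac{3g_2}{g^2}+2\Big)
\]
is small. Hence $\delta_1\ge g/2$ on all of $[s,T]$ outside a small event. From \eqref{nec}, \eqref{cone} and Definition \ref{eq}(iii),
\[
\delta_1^2|q|\le\xi\gamma g_2|Y|,\qquad\delta_1(\pi-\theta-q^\parallel)=\Big(\sum_jb_j\eta_j+\beta/W\Big)^{\parallel}.
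\]
It follows that $\int|q|^2\dd u$ and then $\int|\pi-\theta|^2\dd u$ are small. Since $\zeta W=\mathcal E(\int(\pi-\theta)\cdot\dd B)$, the variable $\log(\zeta_TW_T)$ is small. By Step 3, so is $\log(W_T/g_s)$. Thus $\log\zeta_T+\log g_s$ is both small and moderate. After decreasing $\iota$, H\"older's inequality gives $\Var(\log\zeta_T)\le Cv_s^\iota$ under $\PP$.

\emph{Step 6. We conclude.} Put $A=\E\int|\theta|^2\dd u$ and $V=\log D_T+A/2$. Then $\E V=0$ and $\E e^V=e^{A/2}$. By H\"older's inequality,
\[
A\le2(\E e^V-1)\le\E[V^2e^{|V|}]\le C(\E V^2)^{3/4}.
\]
Finally, $\E V^2\le2\Var(\log\zeta_T)+2\Var\int r\dd u$. This proves \eqref{fl} with a smaller $\iota$. \qed

\section{Proof of Lemma \ref{growth}}
Suppose that an equilibrium with $T\ge2$ has $g\le G$. Below, $C$ depends only on $G,\gamma,\phi,\xi,K$ and $L$. By \eqref{cone},
\[
x_j\le G+c,\qquad|b_1|\le Cg,\qquad|b_2|+|b_3|\le Cgx_2.
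\]
Let $\hat\Q$ have density $W_T/M_1(0)$ relative to $\Q$. Write $\hat\E$ for its expectation, $\hat B=B^\Q-\int\eta_1\dd t$, and $\|\psi\|^2=\hat\E\int_0^T|\psi|^2\dd t$. All drifts refer to $\hat\Q$.

Put $\rho_1=\eta_1$, $\rho_2=\eta_2-\eta_1$, $\rho_3=\eta_3-\eta_2$ and $\alpha=(\theta+q+\rho_1)^\parallel-\pi$. The processes $1/M_1$, $M_2/M_1$ and $M_3/M_1$ are $\hat\Q$-martingales with relative volatilities $-\rho_1$, $\rho_2$ and $\rho_2+\rho_3$. It\^o's formula gives
\begin{equation}\label{dx}
\frac{\dd x_j}{x_j}=(-r-\pi\cdot\alpha-\pi\cdot\rho_j+\mu_j)\dd t+(\rho_j-\pi)\cdot\dd\hat B,\qquad(\mu_1,\mu_2,\mu_3)=(|\rho_1|^2,0,-\rho_2\cdot\rho_3).
\end{equation}
Let $z=H/M_1$ and $\hat\chi=\chi/g$. Then $z_t=\hat\E_t\int_t^T\hat\chi\dd u$ and $\dd z=-\hat\chi\dd t+\hat\beta\cdot\dd\hat B$, where $\beta=M_1(\hat\beta+z\rho_1)$. Set $\omega=1/(1+z)$ and
\[
\Delta(x,\omega)=1+\omega R(x),\qquad R(x)=-\gamma(x_2-x_1)+\phi(x_2x_3-3x_1x_2+2x_1^2).
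\]
Along the equilibrium, $\Delta=\omega\delta_1/g$. The condition $F^\parallel=0$ becomes
\begin{equation}\label{foc2}
\Delta\,\alpha=-\omega\Big(\hat\beta+\frac{b_2+b_3}g\rho_2+\frac{b_3}g\rho_3\Big)^{\parallel}.
\end{equation}

\emph{Step 1. We derive bounds that do not depend on $T$.} The processes $x_1/x_2$, $(x_2/x_3)^2$ and $\omega$ take values in $(0,1]$. Their drifts are, respectively,
\[
\frac{x_1}{2x_2}\big(|\rho_1|^2+|\rho_2|^2+|\rho_1-\rho_2|^2\big),\qquad\frac{x_2^2}{x_3^2}\big(2|\rho_3|^2+|\rho_2-\rho_3|^2\big),\qquad\omega^2\hat\chi+\omega^3|\hat\beta|^2.
\]
Each drift is nonnegative, so its expected integral is at most $1$. Hence
\begin{equation}\label{S}
\|S\|\le C,\qquad S:=\big(x_1|\rho_1|^2+x_2^2|\rho_2|^2+x_2^2|\rho_3|^2+\omega^2\hat\chi+\omega^3|\hat\beta|^2\big)^{1/2}.
\end{equation}

\emph{Step 2. We derive bounds that are linear in $T$.} Since $\zeta\le D$, the budget identity, H\"older's inequality and (A2) give
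\[
1\le\big(\E[D_T^{3/2}\Lambda_T^{-1/2}]\big)^{2}g_3(0)\le(\E D_T^2)^{3/2}(\E\Lambda_T^{-2})^{1/2}g_3(0)\le Ce^{CT}g(0),
\]
where we used $g_3=gx_2x_3\le Cg$. The nonnegative process $\log(x_2/x_1)$ thus starts below $CT$. Its drift is $-\frac12(|\rho_1|^2+|\rho_2|^2)$, so $\|\rho_1\|^2+\|\rho_2\|^2\le CT$.

The relative entropy of $\hat\Q$ with respect to $\PP$ is $\frac12\|q+\rho_1\|^2$. The entropy inequality and (A2) give
\[
\frac1L\|\theta\|^2\le\frac12\|q+\rho_1\|^2+\log\E\exp\Big(\frac1L\int_0^T|\theta|^2\dd t\Big)\le CT.
\]
The process $\log g$ is at most $\log G$ and starts above $-CT$. Its drift is
\[
\tfrac12|\rho_1|^2-r-\pi\cdot(\theta+q+\rho_1)+\tfrac12|\pi|^2\ge\tfrac14|\pi|^2-L-|\theta+q+\rho_1|^2.
\]
Localization now gives
\begin{equation}\label{lin}
\|\pi\|^2+\|\alpha\|^2\le CT.
\end{equation}

\emph{Step 3. We bound the penalty and $\Delta\alpha$.} The nonnegative process $\log(1+z)$ has drift at most $-\frac12\omega^2|\hat\beta|^2$. Hence $\|\omega\hat\beta\|^2\le2\log(1+z_0)$.

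We claim that $z_0\le CT$. This is trivial for $K=0$, so let $K>0$. Put $\Xi=|\rho_1|+S+\omega|\hat\beta|$. The definition of $Y$ gives $\omega|Y|/g\le C\Xi$. Where $\Delta<1/2$ we have $\omega\ge1/C$, and so $\hat\chi\le K|Y|/(2g)\le C\Xi$. Where $\Delta\ge1/2$, \eqref{nec} and $\lambda=\delta_1^2/\delta_3$ give
\[
\hat\chi\le\frac{\xi\delta_3}{2g}\,\frac{|Y|^2}{\delta_1^2}\le C\Big(\frac{\omega|Y|}{g\Delta}\Big)^2\le C\Xi^2.
\]
Therefore $z_0\le C(T+\|\Xi\|^2)\le C(T+\log(1+z_0))$. Since $z_0$ is finite, the claim follows. By \eqref{foc2} and \eqref{S},
\begin{equation}\label{log}
\|\Delta\,\alpha\|^2\le C\log T.
\end{equation}

\emph{Step 4. We estimate the trading near $\{\Delta=0\}$.} The argument is a smooth form of the occupation-time estimate obtained from the It\^o--Tanaka formula. We take it along rays, because a change in wealth alone rescales $x$.

Fix $0<\epsilon\le1/4$ and a smooth $\psi$ with $\mathbf 1_{[-1,1]}\le\psi\le\mathbf 1_{[-2,2]}$. Define
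\[
f(x,\omega)=\int_0^1\psi\Big(\frac{\Delta(ux,\omega)}\epsilon\Big)\log\frac1u\,\frac{\dd u}u.
\]
Since $\Delta(0,\omega)=1$, the integrand vanishes for small $u$, locally uniformly in $(x,\omega)$. Thus $f$ is smooth. With $\mathcal D=\sum_jx_j\partial_{x_j}$, differentiating $f(e^tx,\omega)$ in $t$ gives
\[
\mathcal Df=\int_0^1\psi\Big(\frac{\Delta(ux,\omega)}\epsilon\Big)\frac{\dd u}u,\qquad\mathcal D^2f=\psi\Big(\frac\Delta\epsilon\Big).
\]
The state lies in the compact set $\{0\le x_1\le x_2\le x_3\le G+c,\ 0\le\omega\le1\}$. There $|R(ux)|\le Cux_2$ for $u\in[0,1]$. So the integrand vanishes for $u\le1/C$, and $f$ vanishes with all its derivatives where $x_2\le1/C$.

The map $u\mapsto\Delta(ux,\omega)$ is a polynomial of degree at most two with value $1$ at $0$. Write it as $(1-a_1u)(1-a_2u)$ with complex $a_i$. If its modulus is at most $2\epsilon$ at some $u\in[0,1]$, then $|1-a_iu|\le\sqrt{2\epsilon}<3/4$ for some $i$. This forces $|a_i|\ge1/4$ and $|u-1/a_i|\le4\sqrt{2\epsilon}$. Consequently
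\begin{equation}\label{Df}
0\le\mathcal Df\le C\sqrt\epsilon,
\end{equation}
with $C$ independent of $\epsilon$.

Where $x_2\ge1/C$, we have $x_j|\rho_j|\le CS$ and $x_j|\mu_j|\le CS^2$ for each $j$. The drift of $\omega$ is at most $S^2$ and its volatility is at most $S$ in norm. Also $\sum_{i,j}x_ix_j\partial^2_{ij}f=\mathcal D^2f-\mathcal Df$. By \eqref{dx}, the drift of $f(x,\omega)$ is therefore
\[
\tfrac12|\pi|^2\psi(\Delta/\epsilon)-\big(r+\pi\cdot\alpha+\tfrac12|\pi|^2\big)\mathcal Df+\mathcal R,\qquad|\mathcal R|\le C_\epsilon(S^2+S|\pi|),
\]
where $C_\epsilon$ may also depend on $\epsilon$. The function $f$ is bounded on the state set and the martingale part is square integrable. Taking expectations and using \eqref{S}, \eqref{lin} and \eqref{Df}, we obtain
\begin{equation}\label{layer}
\|\pi\mathbf 1_{\{|\Delta|\le\epsilon\}}\|^2\le C\sqrt\epsilon\,T+C_\epsilon\sqrt T.
\end{equation}

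\emph{Step 5. We bound the horizon.} By \eqref{dx}, $\log x_2$ has drift $-(r+\pi\cdot\alpha+\frac12|\pi|^2+\frac12|\rho_2|^2)$ and a square-integrable martingale part. It is at most $\log(G+c)$ at time $0$ and equals $0$ at time $T$. Using \eqref{lin}, \eqref{log} and \eqref{layer},
\begin{align*}
\frac TL&\le\log(G+c)+\hat\E\int_0^T|\pi\cdot\alpha|\dd t\\
&\le C+\frac1\epsilon\|\pi\|\,\|\Delta\,\alpha\|+\|\alpha\|\,\|\pi\mathbf 1_{\{|\Delta|\le\epsilon\}}\|\le C\epsilon^{1/4}T+C_\epsilon T^{3/4}.
\end{align*}
Choose $\epsilon$ so that $C\epsilon^{1/4}\le1/(2L)$. Then $T\le(2LC_\epsilon)^4$. \qed

\section{Proof of Theorem \ref{main}}
By Lemma \ref{growth}, it suffices to bound $g$, uniformly over all equilibria with $T\ge1$. If $s\ge t$ is a stopping time and $v_s\ge\epsilon$ on an event in $\mathcal F_t$, then on that event
\begin{equation}\label{back}
M_2(t)=\E_t^\Q[(1+v_s)M_1(s)^2]\ge(1+\epsilon)M_1(t)^2,\quad\text{that is,}\quad v_t\ge\epsilon.
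\end{equation}

Take $m$ from Lemma \ref{floor} and $0<h\le\min(h_m,1)$. The process $A_t=\E_t\int_t^T|\theta|^2\dd u$ is continuous and vanishes at $T$. Given $t\in[T-h,T]$, let $s=\inf\{u\ge t:A_u\le1\}$, so that $A_s=\min(A_t,1)$. For intervals ending at $T$, both sides of (A3) have continuous versions in the starting time, so (A3) also holds from the stopping time $s$. Hence \eqref{expm} holds with $N=e^{mL+2L_m}$, which does not depend on $h$.

The variance in \eqref{fl} is at most $L^2h^2$, and it is zero if $r$ is deterministic. Put $a_h=h/L^2$ in the first case of (A1) and $a_h=h^2/L$ in the second. In both cases $a_h\le1$ and $A_{T-h}\ge a_h$. Fix $h$ so small that the last term in \eqref{fl} is at most $a_h/2$.

On $\{A_t\ge a_h\}$, \eqref{fl} gives $v_s\ge\epsilon:=(a_h/(2C))^{1/\iota}$. Then $v_t\ge\epsilon$ by \eqref{back}, and $g_t\le c/\epsilon$ by \eqref{cone}. On $\{A_t<a_h\}$ we have $s=t$, and Lemma \ref{floor} gives $g_t\le C$. At $t=T-h$ the first alternative holds almost surely. By \eqref{back}, $v_t\ge\epsilon$ and $g_t\le c/\epsilon$ for all $t\le T-h$ as well. By continuity, $\sup_{t\le T}g_t\le\max(1,C,c/\epsilon)$ a.s. \qed

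\section{Proof of Corollary \ref{heston}}
Let $V=X^2$ in case \eqref{ou} and $V=X$ in case \eqref{cir}, so that $|\theta|^2=\vartheta^2V$. The drift of $V$ is at most $C-\kappa V$, and $\dd\langle V\rangle\le CV\dd t$. The formulas for the conditional moments of $X$ give
\begin{equation}\label{mom}
\E_tV_{t+h}\ge\max(h/C,\ V_t/C-C),\qquad0\le h\le1.
\end{equation}
The first bound gives (A1).

For (A2), let $\tilde\kappa=\kappa+2\varrho\varsigma\vartheta$. The relative drift of $D^2e^{bV}$ is
\[
(\vartheta^2-2b\tilde\kappa+2b^2\varsigma^2)V+O(1+\sqrt V)\qquad\text{or}\qquad(\vartheta^2-b\tilde\kappa+\tfrac12b^2\varsigma^2)V+O(1)
\]
in the two cases. By \eqref{mr}, the coefficient of $V$ is negative for $b=|\vartheta|/(\sqrt2\varsigma)$ and $b=\sqrt2|\vartheta|/\varsigma$, respectively. So $D_t^2e^{bV_t-Ct}$ is a supermartingale, and $\E D_\tau^2\le Ce^{CT}$ for all stopping times $\tau\le T$. Doob's inequality bounds the first term in (A2). For the second, $\exp(bV_t+\frac1L\int_0^t|\theta|^2\dd u-Ct)$ is a supermartingale if $b>0$ is small and $L$ is large.

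For (A3), let $h$ be small in terms of $m$. Then
\[
\exp\Big(m\int_t^u|\theta|^2\dd u'+2m\vartheta^2(t+h-u)V_u-C_m(u-t)\Big),\qquad t\le u\le t+h,
\]
is a supermartingale. The left side of (A3) is thus at most $C_m(1+hV_t)$, and the second bound in \eqref{mom} gives (A3). Theorem \ref{main} applies. \qed

\section{Proof of Theorem \ref{rates}}
Fix $t\in(0,T)$ with $T-t\le1$, and take $m$ from Lemma \ref{floor}. Both rate models have the following properties, for constants $C,c_0>0$:
\begin{itemize}
\item[(a)] $\E_s\exp(m\int_s^{s+h}|r|\dd u)\le Ce^{Ch|r_s|}$ for all $s$ and all small $h$;
\item[(b)] $\E_s[r_u^2]\le C(1+r_s^2)$ for $0\le u-s\le1$;
\item[(c)] $\E_t\exp(-4\int_t^Tr\dd u)\le Ce^{-c_0r_t}$;
\item[(d)] $\Omega_n=\{n\le r_t\le n+1\}$ has positive probability for every $n\ge1$.
\end{itemize}
Property (a) follows from Gaussian estimates in case \eqref{ou}, and from the last supermartingale in Appendix F in case \eqref{cir}. Property (c) is the exponential-affine bond price formula \cite{V,CIR} applied to $4r$. Properties (b) and (d) follow from the transition laws.

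Suppose that an equilibrium exists. For large $n$ put $h=n^{-8}$ and $s=T-h>t$. On $\{|r_s|\le n^2\}$, (a) gives \eqref{expm} with $N$ independent of $n$, and (b) gives $\Var_s\int_s^Tr\dd u\le Cn^{-12}$. Thus \eqref{fl} yields $n^{-8}/L^2\le Cv_s^\iota+Cn^{-9}$. Hence, for large $n$,
\[
v_s\ge n^{-9/\iota}\quad\text{on }\{|r_s|\le n^2\}.
\]

Now work on $\Omega_n$. By (b) and the boundedness of $q$, we have $\Q(|r_s|>n^2\mid\mathcal F_t)\le C/n\le1/4$. If $v_t\le1/16$, Chebyshev's inequality gives $\Q(M_1(s)<M_1(t)/2\mid\mathcal F_t)\le1/4$. In that case
\[
v_t\ge\frac{\E_t^\Q[v_sM_1(s)^2]}{M_1(t)^2}\ge\frac18n^{-9/\iota}.
\]
The same lower bound is clear for large $n$ if $v_t>1/16$. By \eqref{cone}, $g_t\le8c\,n^{9/\iota}$ on $\Omega_n$.

The second inequality in \eqref{hj} uses only the budget identity and \eqref{cone}, so it holds at $t$. Since $\theta$ and $q$ are bounded, the Cauchy--Schwarz inequality and (c) give $\nu_t\le Ce^{-c_0n/2}$ on $\Omega_n$. By (d),
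\[
1\le\nu_tg_t(g_t+c)\le Ce^{-c_0n/2}n^{18/\iota}
\]
with positive probability for all large $n$. This is impossible. \qed

\end{document}
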